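# Selective Inference in Growth Curve Models with Dropout at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood analyses of growth curves may ignore dropout that depends on earlier outcomes. We ask whether this remains true after data fission, in Gaussian linear growth curves with known covariance and unrestricted mean. It does not: the visit pattern passes outcome information to the selector, and coverage can tend to zero as the number of candidate covariates grows. We characterize the harmless dropout mechanisms. For a known mechanism with bounded log-curvature, we give an exact interval for every selector, with a finite-sample bound on its length. For an unknown mechanism, we solve a benchmark problem in which only the last visit can be missed and one of $p$ independent Gaussian covariates is selected from the visit pattern. With $N$ participants, $p\to\infty$ and $\log p=o(\sqrt N)$, the minimax length for a specified contrast is asymptotically $\sqrt{2/\pi}$ times the Bonferroni length. Finally, we classify all randomized splits of a participant's record that keep every dropout-at-random mechanism ignorable. Up to sufficiency, they disclose the visits in chronological order and share at most one visit between the stages. Subject-level splitting is the only one that gives the selector a fixed fraction of the information in every visit.

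## 1 Introduction

### 1.1 Data Fission and Dropout in Growth Curve Models

Growth curve models relate baseline characteristics to the level and slope of a repeatedly measured outcome (Laird and Ware, 1982). When the characteristics are chosen from the data, inference must account for the choice. Lei, Zhang and Cao (2026) do this by data fission (Rasines and Young, 2023; Leiner et al., 2025), adding Gaussian noise to the outcomes for selection and subtracting it for inference. With known covariance, their intervals are exact for any selector and any mean function, and no participant is withheld from either stage.

Their model allows unequal numbers of visits, but it assumes that the outcomes are Gaussian given the visit pattern. In cohort studies, unequal numbers of visits often come from dropout that depends on earlier outcomes. Such dropout is missing at random, and likelihood inference may ignore it (Rubin, 1976). This is a principal reason for using mixed models, and it raises two questions. Is ignorable dropout also ignorable for data fission? If not, which ways of dividing the data keep it ignorable?

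The difficulty is that fission perturbs the outcomes but leaves the pattern untouched. A participant leaves because of the outcome that actually occurred, and the selector sees who left.

### 1.2 Adaptive Observation and the Remaining Gap

Kenward and Molenberghs (1998) showed that treating the pattern as fixed can give wrong standard errors under dropout at random. They did not consider selection.

The closest work is that of Chen and Andrews (2023) on batched adaptive experiments. Conditional on an unrestricted adaptive design and target, they find that only the last batch is usable, whereas location-invariant designs leave more information. Our invariance condition and the role of time order are akin to theirs. They fix the information to be conditioned on. We let the analyst choose any randomized split, and our lower bound applies even to unconditional coverage. Nishino et al. (2026) obtain exact selective intervals when data are collected by a known piecewise-linear algorithm.

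Dharamshi et al. (2023) characterize independent decompositions of natural exponential families, and Dharamshi et al. (2024) prove an impossibility result for Gaussians with unknown covariance. The obstruction studied here is present when the covariance is known. We are not aware of earlier results on fission under outcome-dependent dropout.

### 1.3 Main Results

Throughout, the outcomes are Gaussian, the covariance is known, and dropout is monotone and at random.

Section 3 shows that the inference score stays centered given the selection data exactly when dropout is insensitive to the participant's level and slope. Section 4 restores exact inference for a known smooth mechanism. The length of the interval is at most that obtained by replacing the variance factor $1+\tau^{-2}$ of fission by $1+\tau^{-2}+\kappa$, where $\kappa$ bounds the curvature of the mechanism.

Section 5 contains the two main theorems, which concern unknown mechanisms. In the benchmark problem of Theorem 5.1, a selector that sees no outcome values forces intervals about 80% as long as Bonferroni intervals. With two visits, hiding the pattern by imputation does not help. Theorem 5.2 classifies the splits that preserve ignorability.

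## 2 Model Framework and Inferential Targets

### 2.1 Growth Curve Model with Dropout

Visits are planned at times $0=t_1<\dots<t_K$, with $K\ge2$. Let $Z_k$ be the matrix with rows $(1,t_1),\dots,(1,t_k)$, and put
$$
\Sigma_k=Z_kDZ_k^\top+\sigma^2I_k,\qquad A_k=Z_k^\top\Sigma_k^{-1}Z_k .
$$
The random-effects covariance $D$ and the error variance $\sigma^2>0$ are known. Participants $i=1,\dots,N$ are independent, with complete responses
$$
Y_i^*\sim N(Z_Km_i,\Sigma_K),\qquad m_i=m(x_i)\in\mathbb R^2 .
$$
The function $m$ of the baseline covariates is unrestricted. The covariate matrix $X=(x_{ij})$ is fixed unless stated otherwise.

A participant who attends visit $k$ returns for visit $k+1$ with probability $h_{ik}(Y_{i1}^*,\dots,Y_{ik}^*)$, and otherwise leaves. A *mechanism* $h$ is any collection of such measurable functions. We observe the number of visits $T_i$ and the vector $Y_i$ of the first $T_i$ outcomes. At $(k,y)$, this record has density
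$$
q_{ik}(y)\,\varphi(y;Z_km_i,\Sigma_k),\qquad q_{ik}=h_{i1}\cdots h_{i,k-1}(1-h_{ik}),\tag{1}
$$
where $h_{iK}=0$ and $\varphi$ is the Gaussian density. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

Multiplying $Y_i^*$ by the inverse Cholesky factor of $\Sigma_K$ gives independent innovations $\xi_{ik}\sim N(b_k^\top m_i,1)$. The first $k$ innovations and the first $k$ outcomes determine each other. Suppressing $i$, define
$$
S_k=\sum_{l\le k}b_l\xi_l=Z_k^\top\Sigma_k^{-1}y_{1:k},\qquad
\Lambda_k(m)=\exp\{m^\top S_k-m^\top A_km/2\},
$$
and note that $A_k=\sum_{l\le k}b_lb_l^\top$. By (1), the likelihood ratio of a record against $m=0$ is $\Lambda_T(m)$ under every mechanism. This is ignorability.

Every $b_k$ is nonzero. Indeed, $b_1$ is a positive multiple of $(1,0)^\top$. For $k>1$, $b_k$ is a positive multiple of $(I-A_{k-1}D)(1,t_k)^\top$, and $\det(I-A_{k-1}D)=\det(\sigma^2\Sigma_{k-1}^{-1})\ne0$.

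### 2.2 Selection and Projection Targets

Stack the observed responses into $Y$ and the mean trajectories $Z_{T_i}m_i$ into $\mu$. Let $\Sigma=\operatorname{blockdiag}(\Sigma_{T_i})$. Given the data, fission draws $W\sim N(0,\Sigma)$ and sets
$$
Y^{\rm sel}=Y+\tau W,\qquad Y^{\rm inf}=Y-\tau^{-1}W,\qquad \tau>0 .
$$
A selector is any measurable function of $\mathcal U=(X,T,Y^{\rm sel})$, where $T=(T_1,\dots,T_N)$. It chooses covariate sets $M_I$ and $M_S$ for the intercept and the slope. The working design $X_M$, assumed to have full column rank, has blocks
$$
Z_{T_i}\begin{pmatrix}1&x_{i,M_I}^\top&0&0\\0&0&1&x_{i,M_S}^\top\end{pmatrix}.
$$
We use the projection target of Lei, Zhang and Cao (2026),
$$
\beta_M^D=(X_M^\top\Sigma^{-1}X_M)^{-1}X_M^\top\Sigma^{-1}\mu .
$$
It equals the true coefficient vector when the working model is correct.

Let $\beta=a^\top\mu$ be one coefficient, or a nonzero linear combination of coefficients, chosen from $\mathcal U$. Here $a^\top$ is the corresponding combination of rows of the matrix multiplying $\mu$. With $\hat\beta=a^\top Y^{\rm inf}$ and $\omega^2=a^\top\Sigma a$, the fission interval is
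$$
\hat\beta\pm z_{1-\alpha/2}\,\omega\sqrt{1+\tau^{-2}}.\tag{2}
$$
Since $\Sigma a$ lies in the column space of $X_M$, its blocks have the form $Z_{T_i}\eta_i$. Hence
$$
\hat\beta-\beta=\sum_i\eta_i^\top s_i,\qquad
\omega^2=\sum_i\eta_i^\top A_{T_i}\eta_i,\qquad
s_i=Z_{T_i}^\top\Sigma_{T_i}^{-1}(Y_i^{\rm inf}-Z_{T_i}m_i).\tag{3}
$$
The *inference score* $s_i$ is a stopped martingale. It has mean zero and variance $(1+\tau^{-2})\mathbb EA_{T_i}$ under every mechanism. What matters after selection is its distribution given $\mathcal U$.

## 3 Data Fission When Dropout Is Ignored

Call the mechanism of participant $i$ *trajectory-blind* if $q_{ik}(y+Z_k\eta)=q_{ik}(y)$ for every $k$, every $\eta\in\mathbb R^2$ and almost every $y$.

**Theorem 3.1 (Harmless mechanisms).** *Fix a participant $i$, a mean $m_i$ and $\tau>0$. The following are equivalent.*

*(a) Given $\mathcal U$, $s_i\sim N\{0,(1+\tau^{-2})A_{T_i}\}$.*

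*(b) $\mathbb E(s_i\mid\mathcal U)=0$ almost surely.*

*(c) The mechanism is trajectory-blind.*

By (3), interval (2) is exact if every participant has a trajectory-blind mechanism. Such a mechanism may react to scatter about the participant's fitted line. It cannot react to the level or slope, and the probabilities $q_{i1}$ and $q_{i2}$ must be constant.

**Proposition 3.2 (Coverage can vanish).** *Suppose that participants are identically distributed, with means and mechanisms determined by random covariates $z_i$, and that $\mathbb P(T_1\ge2)>0$. Add $p$ independent $N(0,1)$ covariates $x_{ij}$, independent of everything else, where $p\to\infty$ and $\log p=o(N)$. Let scores $\hat\psi_i$, computed from $(z,T,Y^{\rm sel})$, satisfy*
$$
N^{-1}\sum_i(\hat\psi_i-\psi_i)^2\xrightarrow{p}0,\qquad \psi_i=\psi(z_i,T_i,Y_i^{\rm sel}),\qquad 0<\mathbb E\psi_1^2<\infty .
$$
*Select $M_I=M_S=\{\hat j\}$, where $\hat j$ maximizes $|\sum_ix_{ij}\hat\psi_i|$, and put $\delta=(\mathbb EA_{T_1})^{-1}\mathbb E(\psi_1s_1)$. If the first (second) entry of $\delta$ is nonzero, the coverage of (2) for the intercept (slope) coefficient of covariate $\hat j$ tends to zero.*

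Whenever blindness fails with positive probability, some $\psi$ gives $\delta\ne0$: take a nonvanishing coordinate of $\mathbb E(s_1\mid z_1,T_1,Y_1^{\rm sel})$. Familiar selectors also suffice. In both examples, $K=2$, $R_i=T_i-1$, and the return probability is $\Phi(\xi_{i1})$.

**Example 3.1 (Screening for predictors of attrition).** Let $m\equiv0$ and $\hat\psi_i=T_i-\bar T$. Then $\mathbb E(\psi_1s_1)=b_1\mathbb E\{\xi_{11}\Phi(\xi_{11})\}=b_1/(2\sqrt\pi)$.

**Example 3.2 (Likelihood-based selection).** Let both innovations have mean $z_i^2$, with $z_i\sim N(0,1)$. Select the first $x_{\cdot j}$ to enter a lasso for slope effects, using the Gaussian likelihood of $Y^{\rm sel}$ with an unpenalized overall intercept and slope. Then $\hat\psi_i=R_i(\xi_{i2}^{\rm sel}-\bar\xi_2^{\rm sel})$, where the average is over returning participants. Gaussian integration by parts gives
$$
\mathbb E(\psi_1s_1)=b_1\,\frac{\mathbb P(R_1=1)}{\sqrt2}\,
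\operatorname{Cov}\left\{z_1^2,\ \frac{\phi(z_1^2/\sqrt2)}{\Phi(z_1^2/\sqrt2)}\ \middle|\ R_1=1\right\}.
$$
The covariance is negative because $\phi/\Phi$ is strictly decreasing.

In each example the first entry of $\delta$ is nonzero. Coverage for the intercept coefficient therefore tends to zero for every fixed $\tau$.

## 4 Selective Inference with a Known Dropout Mechanism

**Assumption 4.1.** Each $q_{ik}$ is either identically zero, or positive and twice continuously differentiable with
$$
-Z_k^\top\{\nabla^2\log q_{ik}(y)\}Z_k\preceq\kappa A_k\quad\text{for all }y,
$$
where $\kappa\ge0$ is a common constant.

Logistic dropout, $h_{ik}=\operatorname{expit}(\gamma_{0ik}+\gamma_1y_k)$, satisfies this with $\kappa=\gamma_1^2\|\Sigma_K\|/4$, where $\|\cdot\|$ is the spectral norm.

Put $v=(1+\tau^{-2})\omega^2$ and define
$$
g(z)=\prod_iq_{iT_i}\Big(Y_i+\frac{z-\hat\beta}{v}Z_{T_i}\eta_i\Big),\qquad
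F_\beta(x)=\frac{\int_{-\infty}^xe^{-(z-\beta)^2/(2v)}g(z)\,dz}{\int_{-\infty}^\infty e^{-(z-\beta)^2/(2v)}g(z)\,dz}.
$$
The corrected interval is $\mathcal I=\{\beta':\alpha/2\le F_{\beta'}(\hat\beta)\le1-\alpha/2\}$. It needs only one-dimensional integration and no estimate of $m$.

**Theorem 4.2 (Exact inference).** *Under Assumption 4.1, for every $N$, $m$ and selector, $\mathbb P(\beta\in\mathcal I\mid\mathcal U)=1-\alpha$. The set $\mathcal I$ is an interval, and*
$$
|\mathcal I|\le2z_{1-\alpha/2}\,\omega\sqrt{1+\tau^{-2}+\kappa}.
$$

The pivot comes from the standard conditioning argument of Lee et al. (2016) and Tian and Taylor (2018). The length bound extends that of Kivaranovic and Leeb (2020) from Gaussian randomization to any weight with bounded log-curvature. For a trajectory-blind mechanism, $g$ is constant and $\mathcal I$ reduces to (2).

A parametric mechanism can be handled by the union method of Berger and Boos (1994).

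**Corollary 4.3 (Estimated mechanism).** *Let positive functions $q_{ik}^\gamma$, $\gamma\in\Gamma$, satisfy Assumption 4.1 with a common $\kappa$. Suppose that, for all arguments,*
$$
\big|\eta^\top Z_k^\top\nabla\log(q_{ik}^\gamma/q_{ik}^{\gamma'})(y)\big|\le C_\Gamma\|\gamma-\gamma'\|(\eta^\top A_k\eta)^{1/2}.
$$
*Let $\hat\Gamma\subset\Gamma$, computed from any of the data, contain the true $\gamma$ with probability at least $1-\alpha'$. Then the convex hull of $\bigcup_{\gamma\in\hat\Gamma}\mathcal I_\gamma$ has unconditional coverage at least $1-\alpha-\alpha'$. Its length is at most*
$$
\omega\big\{2z_{1-\alpha/2}\sqrt{1+\tau^{-2}+\kappa}+C_\Gamma\sqrt N\operatorname{diam}\hat\Gamma\big\}.
$$

The conditions hold for $h_{ik}=\operatorname{expit}(\gamma_{0k}+\gamma_1y_k)$ with $\Gamma$ bounded and convex, because $x\operatorname{expit}'(x)$ is bounded. A confidence set of diameter $O_p(N^{-1/2})$ then gives length $O_p(\omega)$, whatever the number of candidate covariates.

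## 5 Selective Inference with an Unknown Dropout Mechanism

### 5.1 The Minimax Length

Let $\mathcal H$ be the class of mechanisms under which only the last visit can be missed. Choose $d\in\mathbb R^2$ with $b_K^\top d=0$ and $d^\top A_Kd=1$, and put $c=A_Kd=A_{K-1}d$. In the model $M_I=M_S=\{j\}$, let $\vartheta_j$ be the inner product of $c$ with the target intercept and slope coefficients of covariate $j$. When $K=2$, the class $\mathcal H$ contains all mechanisms, and $\pm\vartheta_j$ is the intercept coefficient in baseline standard deviations.

Let $\tilde X_j$ be the centered $j$th column of $X$. Put $\nu_i=c^\top m_i$ and $\chi_i=d^\top S_{i,K-1}\sim N(\nu_i,1)$. Under $\mathcal H$ we have $d^\top A_{T_i}=c^\top$ and $d^\top S_{iT_i}=\chi_i$. Multiplying the normal equations by $d^\top$ therefore gives the target and its generalized least squares estimator from the unperturbed data:
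$$
\vartheta_j=\tilde X_j^\top\nu/\|\tilde X_j\|^2,\qquad \hat\vartheta_j=\tilde X_j^\top\chi/\|\tilde X_j\|^2 .\tag{4}
$$
We use (4) as the definition if $X_M$ is rank deficient.

Now let the entries of $X$ be independent $N(0,1)$. Probabilities include the draw of $X$, and the parameters range over all arrays $m=(m_1,\dots,m_N)$ and all $h\in\mathcal H$. The rows of $X$ are distinct, so validity given $X$ for every mean function implies validity for every array. The Bonferroni interval $\hat\vartheta_j\pm z_{1-\alpha/(2p)}/\|\tilde X_j\|$ is valid after any selection. In the regime below, its length is asymptotic to
$$
B_N=2\sqrt{2\log p/N}.
$$

For $K=2$ we also consider general *schemes*. A scheme gives the selector $X$ and a randomized function $U$ of the data. It then computes an interval from the data, its own randomness and the selected index. It *retains the returning participants* if, for each $N$ and $i$, some statistic $\tilde m_i(X,U)$ estimates the slope $m_{i2}$ in the weak sense that
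$$
\sup_{m,h}\mathbb P(T_i=2,\ |\tilde m_i-m_{i2}|>C)\to0\quad\text{as }C\to\infty .\tag{5}
$$
Fission satisfies (5) for every $\tau$, even if the missing values are imputed and the pattern is withheld.

**Theorem 5.1 (Minimax length).** *In this setting, let $p\to\infty$, $\log p=o(\sqrt N)$, $\alpha<1/2$ and $\epsilon>0$.*

*(a) Let $\hat j$ maximize $|\sum_ix_{ij}(T_i-\bar T)|$. Let $I_N$ be any possibly randomized interval, computed from all the data, with $\liminf_N\inf_{m,h}\mathbb P(\vartheta_{\hat j}\in I_N)\ge1-\alpha$. Then*
$$
\liminf_N\ \sup_{m,h}\ \mathbb P\big\{|I_N|\ge(\sqrt{2/\pi}-\epsilon)B_N\big\}\ge1-2\alpha .\tag{6}
$$

*(b) For selectors $\hat j$ that use only $(X,T)$, the interval centered at $\hat\vartheta_{\hat j}$ with length $(\sqrt{2/\pi}+\epsilon)B_N$ has coverage tending to one, uniformly over the selector, $m$ and $h$.*

*(c) Let $K=2$. Suppose that a scheme satisfies (5) and has asymptotic coverage at least $1-\alpha$, uniformly over $m$, $h$ and selectors. Then (6) holds, with the supremum also taken over selectors.*

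The selector in (a) is available after fission. In this problem, therefore, no correction of fission can save more than about 20% of the worst-case Bonferroni length.

The proof uses only logistic mechanisms with a fixed outcome coefficient and participant-specific offsets. If the offsets were known, Theorem 4.2 would give length $O_p(N^{-1/2})$. Moreover, after averaging over the prior in the proof, the pattern is independent of the covariates and outcomes. The data then look exactly as they would under dropout completely at random.

### 5.2 Splits That Preserve Ignorability

Consider one participant, any $K\ge2$, and all mechanisms. A *release* $U$ is the selector's share of the record. It is drawn from $(T,Y)$ by a Markov kernel that does not depend on $(m,h)$, and it takes values in a standard Borel space.

Call the release *ignorable* if a single function $f$ satisfies
$$
\mathbb P_{m,h}(U\in du)=f(u,m)\,\mathbb P_{0,h}(U\in du)\quad\text{for all }m\in\mathbb R^2\text{ and all }h .\tag{7}
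$$
The selection likelihood $L=f(U,\cdot)$ and the remaining likelihood $\Lambda_T/L$ are then both free of the mechanism. In particular, the remaining score has conditional mean zero under every mechanism. Two ignorable releases are *equivalent* if their sufficient statistics $L$ have the same conditional distribution given almost every record.

A *chronological release* goes through the attended visits in order. At visit $k$ it draws a message $V_k$ from a kernel $G_k(\cdot\mid y_{1:k})$.

- If $V_k$ is the symbol "pass", it discloses $y_k$ and moves to the next attended visit.
- At the first index $J$ with another message, it discloses $V_J$ and stops.

Thus $U$ is either the whole record or $(y_{1:J-1},V_J)$. In the second case it does not say whether the participant returned after visit $J$. For example, one may disclose the baseline, add noise to the second outcome, and withhold the rest.

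**Theorem 5.2 (Classification).** *Every chronological release is ignorable. Every ignorable release is equivalent to a chronological release.*

A visit can thus inform the selector only after the likelihood of all earlier visits has been handed over in full. Fission instead gives the selector the fraction $1/(1+\tau^2)$ of the information in each visit. That allocation has only one ignorable implementation.

**Corollary 5.3 (Proportional allocation).** *Let $0<\theta<1$. Suppose that an ignorable release has Fisher information $\theta A_k$ at every $m$ when $T\equiv k$, for each $k=1,\dots,K$. Then it is equivalent to subject-level splitting: independently of the record, it discloses everything with probability $\theta$ and nothing otherwise.*

## 6 Discussion

Dropout at random changes the comparison between fission and subject-level splitting. Splitting separates the two stages under every mechanism, because participants are independent. Fission keeps its exact guarantee when dropout is trajectory-blind, and it can be corrected when a smooth dropout model is available. Theorems 5.1 and 5.2 describe what is lost without such a model.

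The results have limits. Theorem 4.2 needs the covariance to be known. The sharp constant in Theorem 5.1 concerns one contrast, last-visit dropout and selectors based on $(X,T)$. For general fission selectors in that problem, we place the constant only between $\sqrt{2/\pi}$ and $1$. The lower bound also uses the freedom of $m$ and of the dropout offsets, and it does not address smooth or sparse classes.

## Appendix: Proofs

### A.1 Auxiliary Results

We use Gaussian completeness: a bounded function whose convolution with a nondegenerate Gaussian density vanishes is zero almost everywhere.

**Lemma A.1.** *Let $X_1,\dots,X_p$ be independent $N(0,I_N)$ vectors, independent of a sigma-field $\mathcal G$, with $p\to\infty$ and $\log p=o(N)$. Let $e$ be a $\mathcal G$-measurable unit vector, and let $\hat j$ maximize $|X_j^\top e|$. There is a variable $\zeta$, with $|\zeta|/\sqrt{2\log p}\to1$ in probability, such that for $\mathcal G$-measurable $w\in\mathbb R^N$:*

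*(i) $X_{\hat j}^\top w=\zeta e^\top w+O_p(\sqrt N)$ if $\|w\|^2=O_p(N)$;*

*(ii) $\sum_ix_{i\hat j}^2w_i=\sum_iw_i+o_p(N)$ if the $w_i$ are uniformly bounded.*

*Proof.* Given $\mathcal G$, the components of the $X_j$ orthogonal to $e$ are independent of all the $X_j^\top e$. Take an independent $\zeta_0\sim N(0,1)$, and put
$$
X^\circ=(I-ee^\top)X_{\hat j}+\zeta_0e,\qquad \zeta=X_{\hat j}^\top e-\zeta_0 .
$$
Then $X_{\hat j}=X^\circ+\zeta e$, and $X^\circ\sim N(0,I_N)$ given $\mathcal G$. The variable $|X_{\hat j}^\top e|$ is the maximum of $p$ independent absolute standard normals, which gives the size of $\zeta$. Both claims follow from Chebyshev's inequality for $X^\circ$ and from $\|X_{\hat j}-X^\circ\|=o_p(\sqrt N)$. ∎

The next lemma rests on a one-dimensional case of the contraction theorem of Caffarelli (2000), which we prove directly.

**Lemma A.2.** *Let $V$ have finite mean, distribution function $F$, and a positive $C^2$ density $f$ with $-(\log f)''\le s^{-2}$, where $s>0$. Then*
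$$
\operatorname{Cov}(V,1\{V>x\})\ge s\,\phi[\Phi^{-1}\{F(x)\}].
$$

*Proof.* By scaling, take $s=1$. Put $t=-(\log f)'(x)$ and $z=\Phi^{-1}\{F(x)\}$. The function
$$
R(t)=\int_0^\infty e^{-ty-y^2/2}\,dy=\{1-\Phi(t)\}/\phi(t)
$$
is decreasing. Since $f(x+y)\ge f(x)e^{-ty-y^2/2}$, integration over each half-line gives
$$
1-\Phi(z)\ge f(x)R(t),\qquad \Phi(z)\ge f(x)R(-t).
$$
Use the first inequality if $t\le z$ and the second otherwise. In both cases $f(x)\le\phi(z)$. Hence $\Psi=F^{-1}\circ\Phi$ has $\Psi'\ge1$.

For $Z\sim N(0,1)$, both $\Psi(Z)-Z$ and $1\{Z>z\}$ are nondecreasing in $Z$, so their covariance is nonnegative. Therefore $\operatorname{Cov}(\Psi(Z),1\{Z>z\})\ge\operatorname{Cov}(Z,1\{Z>z\})=\phi(z)$. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Suppress $i$ and put $\lambda=\tau^2/(1+\tau^2)$, so that $Y=(1-\lambda)Y^{\rm sel}+\lambda Y^{\rm inf}$. By (1), the density of $(T,Y^{\rm sel},Y^{\rm inf})$ at $(k,u,w)$ is
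$$
q_k\{(1-\lambda)u+\lambda w\}\;\varphi\{u;Z_km,\Sigma_k/(1-\lambda)\}\;\varphi(w;Z_km,\Sigma_k/\lambda).\tag{8}
$$
If $\mathbb P(T=k)=0$, then $q_k=0$ almost everywhere and this $k$ plays no role. Otherwise $\bar q_k=q_k*\varphi(\cdot;0,\lambda\Sigma_k)$ is smooth and positive, and $Y^{\rm sel}$ has a positive density given $T=k$.

Put $y_u=(1-\lambda)u+\lambda Z_km$. Completing the square in $w$ gives
$$
\mathbb E(e^{\eta^\top s}\mid T=k,Y^{\rm sel}=u)
=\exp\Big(\frac{\eta^\top A_k\eta}{2\lambda}\Big)\frac{\bar q_k(y_u+Z_k\eta)}{\bar q_k(y_u)} .
$$
Under (c) the last ratio is one, which gives (a). Clearly (a) implies (b).

Differentiating at $\eta=0$ shows that the conditional mean is $Z_k^\top\nabla\log\bar q_k(y_u)$. Under (b) it vanishes for almost every $u$, and hence everywhere. Thus $\bar q_k(\cdot+Z_k\eta)=\bar q_k$ for all $\eta$, and completeness gives (c). ∎

*Proof of Proposition 3.2.* Apply Lemma A.1 with $e=\hat\psi/\|\hat\psi\|$. List the overall intercept and slope first, followed by the two coefficients of covariate $\hat j$. In probability,
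$$
\frac1NX_M^\top\Sigma^{-1}X_M=\frac1N\sum_i\begin{pmatrix}1&x_{i\hat j}\\x_{i\hat j}&x_{i\hat j}^2\end{pmatrix}\otimes A_{T_i}\ \to\ I_2\otimes\mathbb EA_{T_1},
$$
and the limit is positive definite. Since $\mathbb Es_1=0$, we also have
$$
\sum_is_i=O_p(\sqrt N),\qquad
\sum_ix_{i\hat j}s_i=\zeta\sqrt N\Big\{\frac{\mathbb E(\psi_1s_1)}{(\mathbb E\psi_1^2)^{1/2}}+o_p(1)\Big\}.
$$
The error in the two selected coefficients is therefore $\zeta N^{-1/2}\{\delta/(\mathbb E\psi_1^2)^{1/2}+o_p(1)\}$. The half-length of (2) is $O_p(N^{-1/2})$, while $|\zeta|\to\infty$ in probability. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* By (8), the density of $Y^{\rm inf}$ given $\mathcal U$ is proportional to the $N(\mu,\Sigma/\lambda)$ density times $\prod_iq_{iT_i}(Y_i)$. Put $r=Y^{\rm inf}-\Sigma a\hat\beta/\omega^2$. Under the Gaussian factor, $\hat\beta\sim N(\beta,v)$ is independent of $r$. Moreover,
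$$
Y=(1-\lambda)Y^{\rm sel}+\lambda r+\Sigma a\hat\beta/v .
$$
Thus the function $g$ is determined by $(\mathcal U,r)$, and $F_\beta$ is the distribution function of $\hat\beta$ given $(\mathcal U,r)$. So $F_\beta(\hat\beta)$ is conditionally uniform, which proves the coverage claim.

Assumption 4.1 and (3) give $-(\log g)''\le\kappa\omega^2/v^2$. Since $g\le1$, the conditional law has Gaussian tails. Lemma A.2 applies with $s=v/\sqrt{v+\kappa\omega^2}$. For $V\sim F_\beta$ we have $\partial_\beta F_\beta(x)=-\operatorname{Cov}(V,1\{V>x\})/v$, and therefore
$$
\partial_\beta\Phi^{-1}\{F_\beta(x)\}\le-(v+\kappa\omega^2)^{-1/2}.
$$
Hence $\beta'\mapsto\Phi^{-1}\{F_{\beta'}(\hat\beta)\}$ is a decreasing bijection of $\mathbb R$. The inverse image of $[-z_{1-\alpha/2},z_{1-\alpha/2}]$ is an interval of length at most $2z_{1-\alpha/2}\sqrt{v+\kappa\omega^2}$. ∎

*Proof of Corollary 4.3.* Coverage follows from the union bound. Put $\Delta=C_\Gamma\sqrt N\,\omega\operatorname{diam}\hat\Gamma$. For $\gamma,\gamma'\in\hat\Gamma$, the Cauchy–Schwarz inequality and (3) give $|\{\log(g_\gamma/g_{\gamma'})\}'|\le\Delta/v$.

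The density of $F^\gamma_{\beta+\Delta}$ relative to $F^{\gamma'}_\beta$ is then nondecreasing, so $F^\gamma_{\beta+\Delta}\le F^{\gamma'}_\beta$. It follows that $\max\mathcal I_\gamma\le\max\mathcal I_{\gamma'}+\Delta$. Hence $\max\mathcal I_\gamma-\min\mathcal I_{\gamma'}\le|\mathcal I_{\gamma'}|+\Delta$, and Theorem 4.2 completes the proof. ∎

### A.4 Proof of Theorem 5.1

**Step 1: One data set with two explanations.** We use Le Cam's two-prior method. If $m_i=\nu_id$, then
$$
Y_i^*=Z_Kd\,\chi_i+\tilde Y_i,\qquad \tilde Y_i\sim N(0,\Sigma_K-Z_Kdd^\top Z_K^\top),\tag{9}
$$
with $\tilde Y_i$ independent of $\chi_i\sim N(\nu_i,1)$. This holds because $\chi_i=d^\top Z_K^\top\Sigma_K^{-1}Y_i^*$.

Fix $r\in(0,1)$ and $\gamma>0$. Draw $\chi_i\sim N\{0,1/(1-r)\}$, $w_i\sim N(0,1)$ and $\tilde Y_i$, independently of each other, across participants, and of $X$. Define $Y_i^*$ by (9). Let participant $i$ attend the last visit with probability $\operatorname{expit}(\gamma w_i)$. Set
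$$
\nu_i^\pm=r\chi_i\pm\sqrt r\,w_i .
$$
Then $\operatorname{Var}(\nu_i^\pm)=\operatorname{Cov}(\nu_i^\pm,\chi_i)=r/(1-r)$, so $\chi_i\mid\nu_i^\pm\sim N(\nu_i^\pm,1)$. For either sign, the data given $\nu^\pm$ therefore follow the model with
$$
m_i=\nu_i^\pm d,\qquad h_{i,K-1}=\operatorname{expit}\{\pm\gamma(\nu_i^\pm-r\chi_i)/\sqrt r\}.
$$
This mechanism belongs to $\mathcal H$, because $\chi_i$ is a function of the first $K-1$ outcomes.

**Step 2: Proof of (a).** Let $\vartheta_j^\pm$ be the targets under the two explanations. Averaging the coverage guarantee over $\nu^+$, and separately over $\nu^-$, shows that $I_N$ contains both $\vartheta_{\hat j}^+$ and $\vartheta_{\hat j}^-$ with probability at least $1-2\alpha-o(1)$.

Apply Lemma A.1 with $e$ proportional to $(T_i-\bar T)_i$, which is nonzero with probability tending to one. In probability, $\|\tilde X_{\hat j}\|^2/N\to1$ and
$$
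e^\top w/\sqrt N\to\rho_\gamma:=2\,\mathbb E\{w_1\operatorname{expit}(\gamma w_1)\}.
$$
By (4), and Lemma A.1(i) applied to the centered $w$,
$$
|\vartheta_{\hat j}^+-\vartheta_{\hat j}^-|=2\sqrt r\,|\tilde X_{\hat j}^\top w|/\|\tilde X_{\hat j}\|^2=\{\sqrt r\rho_\gamma+o_p(1)\}B_N .
$$
As $\gamma\to\infty$, $\rho_\gamma\to2\phi(0)=\sqrt{2/\pi}$. Choose $r$ and $\gamma$ with $\sqrt r\rho_\gamma>\sqrt{2/\pi}-\epsilon$. The supremum in (6) is at least the prior average, which proves (a).

**Step 3: Proof of (b).** Put $a_j=\tilde X_j/\|\tilde X_j\|$. Both $\|\tilde X_j\|_2$ and $\|\tilde X_j\|_4$ are 1-Lipschitz functions of $X_j$. By Gaussian concentration, their largest deviations from their means are $O_p(\sqrt{\log p})=o_p(N^{1/4})$. Hence, with probability tending to one,
$$
\min_j\|\tilde X_j\|^2\ge\{1-o(1)\}N,\qquad \max_j\sum_ia_{ij}^4\le4/N .
$$
Fix such a design. Let $\varepsilon_i=\chi_i-\nu_i\sim N(0,1)$ and $\bar\varepsilon_i=\mathbb E(\varepsilon_i\mid T_i)$.

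If $T_i$ is constant, then $\bar\varepsilon_i=0$. Otherwise write $\mathbb P(T_i=K)=\Phi(z)$. Among events of this probability, a tail event maximizes the absolute integral of $\varepsilon_i$, so $|\mathbb E(\varepsilon_i1\{T_i=K\})|\le\phi(z)$. Thus
$$
\operatorname{Var}\bar\varepsilon_i\le\frac{\phi(z)^2}{\Phi(z)\{1-\Phi(z)\}}\le\frac2\pi .
$$
The last inequality is equivalent to $\{2\Phi(z)-1\}^2\le1-e^{-z^2}$. This compares the Gaussian measure of a centered square with that of its circumscribed disc.

Taylor's formula and Jensen's inequality now give $\log\mathbb Ee^{s\bar\varepsilon_i}\le s^2/\pi+C|s|^3$ for $|s|\le1$, with an absolute constant $C$. Take $t=\sqrt{\pi\log p}$, so that $t\max_{i,j}|a_{ij}|\to0$. With $y=(\sqrt{2/\pi}+\epsilon/2)\sqrt{2\log p}$, Chernoff's bound gives
$$
\mathbb P\big(\max_j|a_j^\top\bar\varepsilon|>y\big)\le2p\exp[-ty+\{1+o(1)\}t^2/\pi]\to0 .
$$
Given $T$, the index $\hat j$ is fixed, and the variables $\varepsilon_i-\bar\varepsilon_i$ are independent and centered. So
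$$
\mathbb E\{a_{\hat j}^\top(\varepsilon-\bar\varepsilon)\}^2\le\mathbb E\sum_ia_{i\hat j}^2\varepsilon_i^2\le(4/N)^{1/2}(3N)^{1/2}.
$$
Since $\hat\vartheta_{\hat j}-\vartheta_{\hat j}=a_{\hat j}^\top\varepsilon/\|\tilde X_{\hat j}\|$, claim (b) follows. None of the bounds depends on $m$, $h$ or the selector.

**Step 4: Proof of (c).** Choose $C=C_N>0$ so that the supremum in (5) is at most $N^{-2}$ for every $i$. In Step 1, add $u_i$ to the slope of $m_i^\pm$ and $u_it_2$ to $Y_{i2}^*$, where the $u_i$ are independent and uniform on $[-N^2C,N^2C]$. This changes neither $\chi$, $T$ nor the targets, since $c$ is a multiple of $(1,0)^\top$.

For each value of $m^\pm$, consider the selector that guesses $T_i=2$ exactly when $|\tilde m_i-m_{i2}^\pm|\le C$, and then applies the rule in (a) to its guesses. The event that $T_i=2$ and the guess is wrong has probability at most $N^{-2}$. Given $T_i=1$, the variable $u_i$ does not enter the data and is independent of $(\tilde m_i,\nu_i^\pm)$. So the other error also has probability at most $N^{-2}$.

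With probability at least $1-4/N$, both selectors therefore return the index $\hat j$ of (a), and the scheme reports the same interval under both explanations. Step 2 now applies. ∎

### A.5 Proof of Theorem 5.2

For a kernel $G_k$, write $\bar G_k^m=\mathbb E_m\{G_k(\cdot\mid Y_{1:k}^*)\mid Y^*_{1:k-1}=y_{1:k-1}\}$. Put $\Lambda_0=1$.

**Step 1: Chronological releases are ignorable.** If the whole record is disclosed, the likelihood ratio is $\Lambda_T$. On $\{J=k\}$, the law of $U$ is
$$
\prod_{l<k}\{h_l(y_{1:l})G_l(\text{pass}\mid y_{1:l})\}\;\varphi(y_{1:k-1};Z_{k-1}m,\Sigma_{k-1})\,dy_{1:k-1}\;\bar G_k^m(dv).
$$
Its likelihood ratio is
$$
\Lambda_{k-1}(m)\,(d\bar G_k^m/d\bar G_k^0)(v),\tag{10}
$$
which does not involve $h$.

**Step 2: A martingale identity.** Now let $U$ be ignorable. The mechanism $h^0\equiv1/2$ dominates all others. We may therefore take $f(u,m)=\mathbb E_{0,h^0}\{\Lambda_T(m)\mid U=u\}$, computed from a regular conditional distribution. All exponential moments of $\|S_T\|$ are finite, so $f(u,\cdot)$ is positive and continuous outside a null set. Thus $L$ takes values in the Polish space $\mathcal L$ of positive continuous functions on $\mathbb R^2$ that equal one at the origin.

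Let $Q_k(d\ell)$ be the law of $L$ given the record $(k,y_{1:k})$. For Borel $B\subset\mathcal L$, put
$$
M_k=\Lambda_k(m)Q_k(B)-\int_B\ell(m)\,Q_k(d\ell).
$$
By (7), $\mathbb E_{0,h}M_T=0$ for every $h$, and both terms are integrable. Compare $T\equiv k$ with $T=k+1_E$, where $E$ is any event determined by the first $k$ outcomes. This gives $\mathbb E_0(M_{k+1}\mid y_{1:k})=M_k$.

Using a countable generating algebra, we obtain, for almost every $y_{1:k}$ and all rational $m$, the identity of signed measures
$$
(\bar Q_{k+1}^m-Q_k)(d\ell)=\frac{\ell(m)}{\Lambda_k(m)}\,\Delta_k(d\ell),\qquad \Delta_k=\bar Q_{k+1}^0-Q_k .\tag{11}
$$
The left side is a difference of probability measures, so
$$
\int\frac{\ell(m)}{\Lambda_k(m)}\,|\Delta_k|(d\ell)\le2\quad\text{for all rational }m .\tag{12}
$$

**Step 3: A partial disclosure cannot be revised.** Let $\mathcal C_k$ be the closed set of $\ell\in\mathcal L$ for which $\log\ell(m)+m^\top A_km/2$ is convex. Under $T\equiv k$,
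$$
L(m)e^{m^\top A_km/2}=\mathbb E_0(e^{m^\top S_k}\mid U),
$$
which is log-convex by Hölder's inequality. Hence $Q_k(\mathcal C_k)=1$ almost everywhere.

Put $\mathcal E_k=\mathcal C_k\setminus\{\Lambda_k\}$. For $\ell\in\mathcal E_k$, the function $\log(\ell/\Lambda_k)$ is convex, vanishes at zero, and is not identically zero. It is therefore positive at some rational point $m_0$. By convexity, it tends to infinity along $nm_0$ as $n\to\infty$.

For each $m_0$, Fatou's lemma and (12) show that the set of such $\ell$ is $|\Delta_k|$-null. There are countably many $m_0$, so $|\Delta_k|(\mathcal E_k)=0$.

By (11), $\bar Q_{k+1}^m=Q_k$ on $\mathcal E_k$ for all rational $m$, and hence for all $m$ by continuity. Given the history, $\xi_{k+1}\sim N(b_{k+1}^\top m,1)$ with $b_{k+1}\ne0$. Completeness gives $Q_{k+1}=Q_k$ on $\mathcal E_k$ for almost every $y_{k+1}$.

Put $w_k=Q_k(\{\Lambda_k\})=1-Q_k(\mathcal E_k)$. We have shown that
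$$
Q_{k+1}=Q_k|_{\mathcal E_k}+w_kG_{k+1}\tag{13}
$$
for a probability kernel $G_{k+1}$ concentrated outside $\mathcal E_k$. Where $w_k=0$, take $G_{k+1}=\delta_{\Lambda_k}$.

Substitute $Q_{k+1}-Q_k=w_k(G_{k+1}-\delta_{\Lambda_k})$ into (11). The point masses cancel, leaving
$$
\bar G_{k+1}^m(d\ell)=\frac{\ell(m)}{\Lambda_k(m)}\,\bar G_{k+1}^0(d\ell).\tag{14}
$$
With $G_1=Q_1$, this also holds for $k=0$, by (7) under $T\equiv1$.

**Step 4: The equivalent chronological release.** Use the kernels $G_k$, reading the message $\Lambda_k$ at visit $k$ as "pass". Since $b_{k+1}\ne0$, we have $\Lambda_{k+1}\notin\mathcal C_k$. So (13) gives $w_{k+1}=w_kG_{k+1}(\{\Lambda_{k+1}\})$. By induction, $w_k$ is the probability that the first $k$ messages pass, and $Q_k$ is the law of the last message drawn when $T=k$.

It remains to show that this last message is the likelihood of the new release. This is clear if every message passes.

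Otherwise, note that the passing part $G_k(\{\Lambda_k\})\delta_{\Lambda_k}$ of $G_k$ satisfies (14) by itself, with $k$ in place of $k+1$. Indeed, the conditional likelihood ratio of $y_k$ is $\Lambda_k/\Lambda_{k-1}$. By subtraction, the non-passing part satisfies the same identity. Formula (10) then shows that the likelihood is $V_J$ at rational points, and hence everywhere. ∎

### A.6 Proof of Corollary 5.3

Equivalent releases have the same Fisher information, so we may take $U$ to be chronological. Let $J$ be the first non-passing index when all $K$ visits are processed, with $J=\infty$ if there is none. Put
$$
v_j=\mathbb E_m\big[1\{J=j\}\operatorname{Var}_m(\xi_j\mid y_{1:j-1},V_j)\big].
$$

When $T\equiv k$, the information lost by the release is $\mathbb E_m\operatorname{Var}_m(S_k\mid U)$. Given $U$, the innovations before $J$ are known. Those after $J$ have unit variance and are independent of each other and of $\xi_J$. Therefore
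$$
(1-\theta)A_k=\sum_{j\le k}\{\mathbb P_m(J<j)+v_j\}\,b_jb_j^\top .
$$
Taking differences in $k$ gives
$$
\mathbb P_m(J<j)+v_j=1-\theta\quad\text{for all }m\text{ and }j\le K .\tag{15}
$$

Write $\mathbb P_m(J=1)=\varrho(\nu)$, where $\nu=b_1^\top m$. The case $j=2$ of (15) gives $\varrho\le1-\theta$. The case $j=1$ gives
$$
1-\theta=v_1\le\mathbb E_m[1\{J=1\}(\xi_1-\nu)^2]=\varrho(\nu)+\varrho''(\nu).\tag{16}
$$
Thus $\varrho$ is convex and bounded on $\mathbb R$, so it is constant. By (16), the constant is $1-\theta$. Completeness shows that the event $\{J=1\}$ has probability $1-\theta$ independently of the record.

Equality now holds in (16), so $\mathbb E_m(\xi_1-\nu\mid V_1)=0$ on $\{J=1\}$ for every $m$. The score of the release vanishes on this event, and hence $L\equiv1$ there.

Finally, (15) with $j=K$ gives $\mathbb P_m(1<J<K)=0$ and $v_K=0$. On $\{J>1\}$, either every attended visit passes, or $J=K$ and the release determines $y_K$. In both cases $L=\Lambda_T$. This is subject-level splitting. ∎
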